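\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}
\newcommand{\Pivot}{\textnormal{\textsc{Pivot}}}
\newcommand{\Cycle}{\textnormal{\textsc{Cycle}}}
\newcommand{\Valency}{\textnormal{\textsc{Valency}}}
\newcommand{\Path}{\textnormal{\textsc{Path}}}

\title{A short proof of the intractability theorem\\ for forbidden negative patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Classes of the constraint satisfaction problem (CSP) can be defined by
forbidding patterns of disallowed tuples. Cohen, Cooper, Creed and
Salamon proved that a finite set of connected binary negative patterns
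defines an NP-hard class whenever each of its members contains one of
four kinds of obstruction. Their reduction wires together three
gadgets. We give a shorter proof, which starts from graph 3-colouring
and repeats a single operation: splitting disallowed tuples off a
domain value.

For flat patterns, the same construction shows directly that the class
is NP-hard unless some member of the set occurs in a pivot. In a
separate section we give an elementary proof of the known converse,
that forbidding a fixed pivot yields a polynomial-time class.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem asks us to give values to variables
while avoiding certain disallowed combinations. The problem is
NP-complete even when each constraint involves two variables, so it is
natural to ask which restrictions make it easy. \emph{Structural}
restrictions, such as bounded tree width~\cite{Freuder}, limit where
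constraints are placed. \emph{Relational} restrictions~\cite{JCG}
limit what they say. \emph{Hybrid} restrictions do both.

Cohen, Cooper, Creed and Salamon~\cite{CCCS} proposed describing hybrid
classes by \emph{forbidden patterns}. Their main result
\cite[Theorem~6.3]{CCCS} concerns binary \emph{negative} patterns,
which specify only disallowed tuples. It says that forbidding finitely
many connected patterns of this kind leaves an NP-hard problem if each
of them contains $\Cycle(k)$, \Valency, \Path\ or \Valency+\Path.

Their proof is a reduction from 3SAT. A cycle gadget copies each
propositional variable, a clause gadget tests each clause, and line
gadgets, directed according to the signs of the literals, join the two
at carefully spaced positions. A further proposition classifies the
connected flat patterns that escape the theorem: they all occur in
patterns called \emph{pivots}. The tractability of pivots was
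conjectured in~\cite{CCCS} and proved in the journal version, written
with Marx~\cite{CCCMS}. As we recall it, that version keeps the
three-gadget reduction, and handles pivots by passing to
three-connected constraint graphs and applying the grid minor theorem.
Later work has treated patterns on two constraints~\cite{CE} and
patterns forbidden as topological minors~\cite{CCJZ}.

\subsection*{Contributions}

We prove the intractability theorem of~\cite{CCCS} in full, using one
local operation in place of the gadgets and their wiring. The operation
moves some disallowed tuples from a domain value to a new Boolean
variable, and its correctness takes two sentences to check. Moving
tuples two at a time reduces degrees. Moving them one at a time
increases distances. Applied in this way to 3-colouring, it produces
instances that look locally like pivots. The necessary condition for
tractability can therefore be read off as well, with no classification
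of patterns.

The aim of keeping branching variables far apart comes
from~\cite{CCCS}. The operation is the CSP form of the classical
\emph{vertex splitting} for independent sets (see~\cite{AL}), and our
plan follows the hardness proofs of Poljak~\cite{Poljak} and
Alekseev~\cite{Alekseev} for that problem; \cite{Framework} gives a
general account of such arguments for graphs. Moving a single tuple is
one step of the line gadget of~\cite{CCCS}, and is also the subdivision
of a negative edge in~\cite[Definition~2.9]{CCJZ}. Our contribution is
to observe that this one operation carries out the entire reduction.

We also reprove the tractability of pivots~\cite{CCCMS}, with Menger's
theorem as the only structural tool. This part is not needed for the
main theorem.

Sections~\ref{sec:prelim} and~\ref{sec:patterns} contain the
definitions. The main theorem is proved in Section~\ref{sec:hard}.
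Section~\ref{sec:easy} deals with pivots, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \textbf{binary CSP instance} consists of finitely many
\textbf{variables}, each with a finite \textbf{domain}, and a set of
conflicts. A \textbf{point} of a variable $v$ is a pair $(v,a)$ with
$a$ in the domain of $v$. A \textbf{conflict}, or disallowed tuple, is
an unordered pair of points of two different variables. A
\textbf{solution} is a choice of one point of each variable that
includes no conflict.
\end{definition}

In~\cite{CCCS} there is a common domain, and unary constraints are
allowed. To pass to that convention, pad the domains with values that
lie in no conflict and exclude these by unary constraints. To pass
back, delete the excluded values.

The \textbf{degree} of a point is the number of conflicts containing
it. The \textbf{constraint graph} has the variables as vertices, two
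being adjacent when a conflict joins them. The length of a path is its
number of edges.

The only external result used in Section~\ref{sec:hard} is that graph
3-colouring is NP-complete~\cite{GJ}.

\section{Forbidden negative patterns}\label{sec:patterns}

We recall the notions of~\cite{CCCS} in this notation.

\begin{definition}
A \textbf{binary negative pattern} consists of variables, points and
conflicts, as above, together with a \textbf{context}: additional
structure which may, in particular, declare pairs of variables or pairs
of points to be distinct. The pattern is \textbf{flat} if its context
only declares variables distinct, and \textbf{connected} if its
constraint graph is connected. We write $|\chi|$ for the number of
variables of a pattern $\chi$.
\end{definition}

\begin{definition}
An \textbf{occurrence} of $\chi$ in a pattern or instance $P$ maps each
variable $v$ of $\chi$ to a variable of $P$, and the points of $v$ to
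points of that variable, so that conflicts go to conflicts and the
context is preserved. If there is one, $P$ \textbf{contains} $\chi$.
For a set $\mathcal X$ of patterns, $\cspneg{\mathcal X}$ is the class
of binary instances containing no member of $\mathcal X$.
\end{definition}

An occurrence may merge variables, or points of one variable, unless a
conflict or the context prevents it. Occurrences can be composed. If
the context involves further structure, such as an order, the instances
built below may be given that structure arbitrarily.

\subsection*{The four obstructions}

A \textbf{claw} consists of three conflicts joining three points of one
variable, the \textbf{centre}, to three \textbf{leaf} variables. A
\textbf{vee} consists of two conflicts joining a single point of the
centre to two leaves. In both cases the leaves are declared distinct.

\begin{itemize}
\item $\Cycle(k)$, for $k\ge3$, has $k$ distinct variables in cyclic
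order, with one conflict between each consecutive pair and no two
conflicts sharing a point. $\Cycle(2)$ has two variables joined by two
conflicts, whose points at one end are declared distinct.
\item \Valency\ consists of two claws, with one leaf of the second
declared distinct from all leaves of the first.
\item \Path\ consists of two vees, with one leaf of the second declared
distinct from all variables of the first.
\item \Valency+\Path\ consists of a claw and a vee whose centres are
declared distinct.
\end{itemize}

\section{Intractable negative patterns}\label{sec:hard}

Figure~\ref{fig:split} shows the only operation that we need.

\begin{definition}
Let $\alpha$ be a point and $N$ a set of points, each in conflict with
$\alpha$. To \textbf{split off} these $|N|$ conflicts from $\alpha$,
delete them, add a new variable $z$ with domain $\{0,1\}$, and add the
conflicts
\[
\{\alpha,(z,0)\}\qquad\text{and}\qquad\{(z,1),\beta\}\quad(\beta\in N).
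\]
\end{definition}

The degree of $\alpha$ falls by $|N|-1$, and all other existing points
keep their degrees. The two new points have degrees $1$ and $|N|$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \fill (0,0) circle (0.08) node[left] {$\alpha$};
  \fill (2,0.7) circle (0.08) node[right] {$\beta_1$};
  \fill (2,-0.7) circle (0.08) node[right] {$\beta_2$};
  \draw[dashed] (2,0.7) -- (0,0) -- (2,-0.7);
  \node at (3.8,0) {$\longrightarrow$};
  \fill (5.5,0) circle (0.08) node[left] {$\alpha$};
  \draw[rounded corners=12pt] (7,-1) rectangle (8,1);
  \node at (7.5,-1.3) {$z$};
  \fill (7.5,-0.35) circle (0.08) node[below] {$0$};
  \fill (7.5,0.35) circle (0.08) node[above] {$1$};
  \fill (9.7,0.7) circle (0.08) node[right] {$\beta_1$};
  \fill (9.7,-0.7) circle (0.08) node[right] {$\beta_2$};
  \draw[dashed] (5.5,0) -- (7.5,-0.35);
  \draw[dashed] (9.7,0.7) -- (7.5,0.35) -- (9.7,-0.7);
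\end{tikzpicture}
\caption{Splitting off two conflicts (dashed) from $\alpha$.}
\label{fig:split}
\end{figure}

\begin{lemma}\label{lem:split}
Splitting does not change whether an instance has a solution.
\end{lemma}
\begin{proof}
An assignment to the old variables leaves no value for $z$ exactly when
it uses both $\alpha$ and a point of $N$. This happens exactly when it
includes one of the deleted conflicts.
\end{proof}

\begin{theorem}[{\cite[Theorem~6.3]{CCCS}}]\label{thm:main}
Let $\mathcal X$ be a finite set of connected binary negative patterns,
each containing $\Cycle(k)$ for some $k\ge2$, \Valency, \Path\ or
\Valency+\Path. Then $\cspneg{\mathcal X}$ is NP-hard.
\end{theorem}
\begin{proof}
Fix $\ell\ge1$ with $|\chi|\le\ell$ for all $\chi\in\mathcal X$. Given
a graph $H$, let $P_0$ be its 3-colouring instance: the variables are
the vertices, the domains are $\{1,2,3\}$, and $\{(u,c),(v,c)\}$ is a
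conflict for each edge $uv$ and colour $c$. We split in two rounds.

\begin{enumerate}
\item While some point of $P_0$ has degree at least two, split off two
of its conflicts. Each step lowers that degree by one, so there are at
most $6|E(H)|$ steps. Call the variables now present \emph{hubs}. The
points of an original variable have degrees at most $1,1,1$, and those
of a new variable have degrees $1,2$. Hence
\begin{equation}\label{eq:hub}
\text{a hub lies in at most three conflicts, and each of its points in
at most two.}
\tag{$*$}
\end{equation}

\item Splitting off a single conflict subdivides it and changes no
degree. Subdivide every conflict $\ell$ times, turning it into a chain
of $\ell$ new variables, called \emph{links}. Each link has two points,
both of degree one, and \eqref{eq:hub} still holds.
\end{enumerate}

The resulting instance $P$ is built in polynomial time. By
Lemma~\ref{lem:split}, it has a solution if and only if $H$ is
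3-colourable. No two of its conflicts join the same pair of variables.
In its constraint graph, every cycle and every path between two hubs
contains a whole chain and a hub, and so has more than $\ell$ vertices.

Suppose that some $\chi\in\mathcal X$ occurs in $P$. Its image is a
connected set $U$ of at most $\ell$ variables, so $U$ induces a tree
with at most one hub. By composition, one of the four obstructions
occurs within $U$, and it cannot be $\Cycle(k)$ for any $k\ge2$. Each
of the other three has two centres. A link cannot be the centre of a
claw or of a vee, so both centres map to the same hub $h$.

For \Valency+\Path\ this violates the context. For \Valency\ it gives
$h$ four neighbours. For \Path, either the two vees use the same point
of $h$, which then lies in three conflicts, or they use different
points, and $h$ lies in four. These all contradict~\eqref{eq:hub}.
Hence $P\in\cspneg{\mathcal X}$.
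\end{proof}

The instance $P$ has domains of size at most three and only
$O(|V(H)|+\ell|E(H)|)$ variables. It also shows where pivots come from.

\begin{definition}
For $r\ge1$, the flat pattern $\Pivot(r)$ has distinct variables $p$
and $v_i,w_i,x_i$ $(1\le i\le r)$, each with domain $\{a,b\}$. Its
conflicts are
\[
\{(p,a),(v_1,b)\},\qquad\{(p,a),(w_1,b)\},\qquad\{(p,b),(x_1,b)\},
\]
and $\{(y_i,a),(y_{i+1},b)\}$ for $y\in\{v,w,x\}$ and $1\le i<r$. The
three paths leaving $p$ are its \textbf{legs}.
\end{definition}

\begin{corollary}[{\cite[Corollary~6.6]{CCCS}}]\label{cor:pivot}
Let $\mathcal X$ be a finite set of connected flat binary negative
patterns. If no $\chi\in\mathcal X$ occurs in $\Pivot(|\chi|)$, then
$\cspneg{\mathcal X}$ is NP-hard.
\end{corollary}
\begin{proof}
Use the same reduction, and suppose that $\chi\in\mathcal X$ occurs in
$P$ with image $U$. Root the tree $U$ at its hub, or anywhere if it has
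none. The root has at most three branches, each a path of fewer than
$|\chi|$ links. By~\eqref{eq:hub}, we can send the points of the root
to $(p,a)$ and $(p,b)$ so that at most two branches start at the former
and at most one at the latter. Lay the branches along the corresponding
legs of $\Pivot(|\chi|)$, sending the point of each link that faces the
root to $b$ and its other point to $a$. This map preserves conflicts
and is injective on variables. Since $\chi$ is flat, composing gives an
occurrence of $\chi$ in $\Pivot(|\chi|)$, a contradiction.
\end{proof}

\section{Tractability of pivots}\label{sec:easy}

We now show that the condition in Corollary~\ref{cor:pivot} is exact.
Fix $r\ge1$ and put
\[
m=3r+2,\qquad L=3(2r+1)(m+1)^r.
\]
Call a graph \textbf{shallow} if it has no path on $L$ vertices. In a
depth-first search tree of a connected shallow graph, every branch has
fewer than $L$ vertices and every edge of the graph joins a vertex to
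an ancestor. Backtracking along this tree, with different subtrees
treated independently, solves any instance with that constraint graph
in polynomial time~\cite{FQ}.

We use Menger's theorem in the following form~\cite{Diestel}: for
vertex sets $A$ and $T$, either there are three disjoint $A$--$T$
paths, or some set of at most two vertices meets every $A$--$T$ path.
Paths of length zero are allowed.

\begin{lemma}\label{lem:paths}
Let $A$ be a set of three vertices of a graph $G$. Either $G$ has three
disjoint paths of length $r$ starting in $A$, or $G-S$ has a shallow
component for some set $S$ of at most two vertices.
\end{lemma}
\begin{proof}
Call a vertex $x$ \emph{blocked} if some set $W_x$ of at most $m$ other
vertices meets every path of length $r$ starting at $x$. Let $G'$ be
the subgraph induced by the blocked vertices. All distances are
measured in $G'$. Let $B$ be the set of vertices of $G'$ at distance
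less than $r$ from $A\cap V(G')$.

We first show that $G[B]$ is shallow. Take any family of disjoint paths
of length $2r$ in $G'$, and call them \emph{segments}. We claim that,
for each blocked $x$ and each $i\ge0$, fewer than $(m+1)^i$ segments
are at distance less than $i$ from $x$. This is clear for $i=0$. For
$i\ge1$, let $Q$ be such a segment. A shortest path from $x$ to $Q$,
continued along the longer part of $Q$, has length at least $r$ and so
meets $W_x$. Thus some blocked $w\in W_x$ either lies on $Q$ or is at
distance less than $i-1$ from $Q$. By induction each $w$ accounts for
at most $(m+1)^{i-1}$ segments. Since $m(m+1)^{i-1}<(m+1)^i$, the claim
follows. Hence $G[B]$ has fewer than $3(m+1)^r$ disjoint paths of
length $2r$, and so has no path on $L$ vertices.

Apply Menger's theorem to $A$ and $T=V(G)\setminus B$. If it gives a
set $S$ of at most two vertices, then the component of $G-S$ containing
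a vertex of $A\setminus S$ lies in $B$, and is shallow.

Otherwise take three disjoint paths from $A$, each stopping at its
first vertex outside $B$, and truncate them to length at most $r$. If
one has length less than $r$, then its last vertex $x$ is not blocked,
since otherwise the whole path would lie in $G'$ and $x$ would be in
$B$. The three paths have at most $m$ vertices other than $x$, so we
can avoid these vertices while extending the path from $x$ to total
length $r$. Do this for each short path in turn.
\end{proof}

Occurrences of flat patterns may merge points. An instance therefore
contains $\Pivot(r)$ if and only if its constraint graph has three
paths of length at least $r$, disjoint apart from their common first
vertex $p$, two of whose first edges carry conflicts at the same point
of $p$.

The next lemma extends the elimination step used for $\Pivot(1)$
in~\cite{CCCS}. We recall the idea of eliminating across two-variable
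separators from~\cite{CCCMS}.

\begin{lemma}\label{lem:eliminate}
Let $P\in\cspneg{\Pivot(r)}$ have constraint graph $G$, and let $K$ be
a shallow component of $G-S$, where $|S|\le2$. In polynomial time we
can either find that $P$ has no solution, or construct an instance in
$\cspneg{\Pivot(r)}$, on the variables outside $K$ and with no larger
domains, which has a solution if and only if $P$ does.
\end{lemma}
\begin{proof}
Say that an assignment to a subset of $S$ \emph{extends} if the
subinstance on $K$ has a solution which is not in conflict with it.
Since $K$ is shallow, we can test this in polynomial time. If the empty
assignment does not extend, then $P$ has no solution. Otherwise delete
$K$ and every point of $S$ that does not extend. If $S$ consists of two
variables $s$ and $t$, also make a conflict of each remaining pair of
points, one of $s$ and one of $t$, that does not extend. All neighbours
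of $K$ lie in $S$, so solvability is preserved.

Suppose that $\Pivot(r)$ occurs in the new instance. The occurrence
must use a new conflict $\{\alpha,\beta\}$ between $s$ and $t$, and it
uses only one. In $P$, the point $\alpha$ is in conflict with some
point of $K$, since otherwise an extension of $\beta$ would extend the
pair. The same holds for $\beta$. As $K$ is connected, $G$ has a path
from $s$ to $t$ through $K$ whose end edges carry conflicts at $\alpha$
and $\beta$. Substituting this path for the edge $st$ lengthens one leg
and leaves unchanged the points used at the centre. Thus $P$ contains
$\Pivot(r)$, a contradiction.
\end{proof}

The last lemma is a special case of \cite[Theorem~5.2]{CCCS}. We
include a direct proof.

\begin{lemma}\label{lem:matching}
Instances containing no vee can be solved in polynomial time.
\end{lemma}
\begin{proof}
While some point lies in no conflict, choose it and delete its
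variable. Afterwards all conflicts at any given point lie on one edge
of the constraint graph, and we say that the point \emph{belongs} to
that edge. Each edge has points belonging to it at both ends. Give it
capacity two if two such points, one at each end, are not in conflict,
and capacity one otherwise. Points belonging to different edges are
never in conflict. So there is a solution exactly when every variable
can be assigned to an incident edge without exceeding the capacities.
This is a bipartite matching problem.
\end{proof}

\begin{theorem}[\cite{CCCMS}]\label{thm:pivot}
For each fixed $r\ge1$, the class $\cspneg{\Pivot(r)}$ can be solved in
polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:eliminate} for as long as possible. Since $L$ is
fixed, suitable $S$ and $K$ can be sought exhaustively in polynomial
time, and each application removes a variable. Suppose that the final
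instance contains a vee, with centre $p$ and leaves $u,v$. By
Lemma~\ref{lem:paths}, there are disjoint paths of length $r$ starting
at $u$, $v$ and $p$. Adding the edges $pu$ and $pv$ gives an occurrence
of $\Pivot(r)$, which is impossible. So Lemma~\ref{lem:matching}
applies.
\end{proof}

If $\chi$ occurs in $\Pivot(r)$, then every instance avoiding $\chi$
also avoids $\Pivot(r)$. Corollary~\ref{cor:pivot} and
Theorem~\ref{thm:pivot} therefore give the dichotomy.

\begin{corollary}[\cite{CCCMS}]
Let $\mathcal X$ be a finite set of connected flat binary negative
patterns. If some member of $\mathcal X$ occurs in some $\Pivot(r)$,
then $\cspneg{\mathcal X}$ can be solved in polynomial time. Otherwise
it is NP-hard.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We derived the intractability theorem for finite sets of connected
binary negative patterns from one splitting operation. The operation
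also explains the shape of a pivot. Splitting off two conflicts creates
a variable whose points have degrees one and two, and subdividing then
supplies the three long legs. Theorem~\ref{thm:pivot} shows that,
unless $\mathrm{P}=\mathrm{NP}$, no reduction can avoid this shape.

The exponent in our algorithm for pivots is $r^{O(r)}$, and we have not
tried to optimise it. It would be interesting to know whether
Lemma~\ref{lem:paths} holds with $L$ polynomial in $r$.

\begin{thebibliography}{99}

\bibitem{Alekseev}
V.~E. Alekseev.
The effect of local constraints on the complexity of determination of
the graph independence number (in Russian).
In \emph{Combinatorial-Algebraic Methods in Applied Mathematics},
pages 3--13. Gorky University Press, 1982.

\bibitem{AL}
V.~E. Alekseev and V.~V. Lozin.
Local transformations of graphs preserving independence number.
\emph{Discrete Applied Mathematics}, 135:17--30, 2004.

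\bibitem{CCCMS}
D.~A. Cohen, M.~C. Cooper, P.~Creed, D.~Marx and A.~Z. Salamon.
The tractability of CSP classes defined by forbidden patterns.
\emph{Journal of Artificial Intelligence Research}, 45:47--78, 2012.

\bibitem{CCCS}
D.~A. Cohen, M.~C. Cooper, P.~Creed and A.~Z. Salamon.
The tractability of CSP classes defined by forbidden patterns.
arXiv:1103.1542, 2011.

\bibitem{CCJZ}
D.~A. Cohen, M.~C. Cooper, P.~G. Jeavons and S.~\v{Z}ivn\'y.
Binary constraint satisfaction problems defined by excluded topological
minors. arXiv:1608.05358.

\bibitem{CE}
M.~C. Cooper and G.~Escamocher.
A dichotomy for 2-constraint forbidden CSP patterns.
arXiv:1201.3868, 2012.

\bibitem{Diestel}
R.~Diestel.
\emph{Graph Theory}, 5th edition, Theorem~3.3.1. Springer, 2017.

\bibitem{Freuder}
E.~C. Freuder.
Complexity of $k$-tree structured constraint satisfaction problems.
In \emph{Proceedings of AAAI-90}, pages 4--9, 1990.

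\bibitem{FQ}
E.~C. Freuder and M.~J. Quinn.
Taking advantage of stable sets of variables in constraint satisfaction
problems. In \emph{Proceedings of IJCAI-85}, pages 1076--1078, 1985.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{JCG}
P.~Jeavons, D.~Cohen and M.~Gyssens.
Closure properties of constraints.
\emph{Journal of the ACM}, 44:527--548, 1997.

\bibitem{Framework}
M.~Johnson, B.~Martin, J.~J. Oostveen, S.~Pandey, D.~Paulusma, S.~Smith
and E.~J. van Leeuwen.
Complexity framework for forbidden subgraphs I: The framework.
arXiv:2211.12887.

\bibitem{Poljak}
S.~Poljak.
A note on stable sets and colorings of graphs.
\emph{Commentationes Mathematicae Universitatis Carolinae},
15:307--309, 1974.

\end{thebibliography}

\end{document}
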